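# Centrality without barriers: dual inscribed ellipsoids and the sections of a cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given interior points $x$ and $s$ of a regular cone $K$ and its dual, Todd asked for the largest common radius $\rho(x,s)$ of two balls, in dual ellipsoidal norms, centered at these points and inscribed in the cones. We let the points move. We show that $\rho$ is jointly concave, and that every strictly feasible pair of dual conic programs over $K$ has, for each $\gamma>0$, solutions with duality gap $\gamma$ and $\rho^2\ge\gamma/\theta(K)$. Here $\theta(K)-1$ is the supremum of the Banach–Mazur distances from the bases of $K$ to a Euclidean ball. For every $K$, this constant is the best possible. It follows that $\theta$ is invariant under duality and additive over products. For homogeneous cones, these solutions form the central path of the optimal barrier. In general, $\theta(K)$ is at most the parameter of any logarithmically homogeneous self-concordant barrier, and it can be of smaller order than the square root of that parameter.

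## 1 Introduction

Throughout, $E$ is a real vector space of dimension $n\ge2$ and $K\subseteq E$ is a regular cone: closed, convex, pointed, and solid. Its dual cone is $K^*\subseteq E^*$. A self-adjoint positive definite operator $H:E\to E^*$ gives the dual norms
$$\|v\|_H=\langle Hv,v\rangle^{1/2},\qquad \|u\|_H^*=\langle u,H^{-1}u\rangle^{1/2}.$$
For $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$, let $\alpha_x(H)$ and $\alpha_s(H)$ be the radii of the largest balls in these norms centered at $x$ and $s$ and contained in $K$ and $K^*$. Todd [17] posed the problem of finding
$$\rho(x,s):=\max_H\ \big(\alpha_x(H)\,\alpha_s(H)\big)^{1/2},\tag{1.1}$$
and proved that the Nesterov–Todd scaling solves it when $K$ is symmetric. Multiplying $H$ by a scalar trades one radius against the other, so $\rho$ is also the largest common radius.

The problem arises from the dual conic programs
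$$\min\{\langle s_0,x\rangle: x\in (L+x_0)\cap K\},\qquad \min\{\langle s,x_0\rangle: s\in (L^\perp+s_0)\cap K^*\},\tag{1.2}$$
where $L\subseteq E$ is a subspace. Projections onto $L$ and $L^\perp$ in dual norms need only one matrix factorization. A feasible pair $(x,s)$ has *gap* $\langle s,x\rangle$. It is *strictly feasible* if both points are interior, and we call (1.2) strictly feasible if such a pair exists.

In [17] the points are given. But for the nonnegative orthant we have $\rho(x,s)^2=\min_jx_js_j$, so maximizing $\rho$ over the feasible pairs with a given gap produces the central path. This description of centrality mentions no barrier and makes sense for every cone. We therefore ask: *how large can $\rho$ be made at a given gap, and what property of $K$ decides this?*

The answer involves only the *bases* of $K$,
$$K_s:=\{z\in K:\langle s,z\rangle=1\},\qquad s\in\operatorname{int}K^*.$$
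Let $d(K_s)$ be the Banach–Mazur distance from $K_s$ to a Euclidean ball, and put
$$\theta(K):=1+\sup\{d(K_s):s\in\operatorname{int}K^*\}.\tag{1.3}$$
We prove that $\rho$ is concave, so that maximizing it at a given gap is a convex problem. Our main result is that every strictly feasible instance of (1.2) has, at every gap $\gamma>0$, a pair with $\rho^2\ge\gamma/\theta(K)$, and that no smaller constant works for all instances over $K$. Since this property is symmetric in the two cones, $\theta(K^*)=\theta(K)$, which is not apparent from (1.3).

Earlier work on scalings for nonsymmetric cones, such as that of Myklebust and Tunçel [13] and Dahl, Tunçel, and Vandenberghe [6], starts from a barrier. Brown, Pashkovich, and Tunçel [4] treat a counterpart of (1.1) for circumscribed ellipsoids and self-scaled barriers. A barrier with parameter $\nu$ yields pairs with $\rho^2\ge\gamma/\nu$. It also yields $d(K_s)\le\nu-1$, which Pirau and Hildebrand [15] use to bound $\nu$ from below. Our theorem replaces $\nu$ by the exact constant and shows that these two consequences of a barrier are equivalent.

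Means of ellipsoids, contact point identities, and their use in certifying Banach–Mazur distances are known tools: see Ader [1], John [11], and Grundbacher and Kobos [7, 8]. The additional idea here is to maximize over the pair $(x,s)$, which forces the primal and dual centers to coincide after scaling. The bases of $K$ are the projective images of one convex body, and Lassak and Szarek [12] discuss a projective Banach–Mazur distance. We have not found the supremum (1.3) studied.

Section 2 collects the facts we need. Section 3 proves the main theorem, and evaluates $\theta$ exactly for homogeneous cones and up to a constant factor for $p$-norm cones. Section 4 relates $\theta$ to the number of linear systems needed to solve (1.2).

## 2 Preliminaries

For a convex body $C$, the distance $d(C)$ is the infimum of those $\delta$ for which
$$c+\Gamma\subseteq C\subseteq c'+\delta\Gamma$$
for some points $c,c'$ and some ellipsoid $\Gamma$ centered at the origin. The two centers may differ. By John's theorem [11], $2\le\theta(K)\le n$.

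By a *$\nu$-barrier* we mean a $\nu$-logarithmically homogeneous self-concordant barrier $F$ for $K$. If $s=-F'(x)$ and $H=F''(x)$, then $\langle s,x\rangle=\nu$, and the unit balls about $x$ and $s$ are Dikin ellipsoids of $F$ and its conjugate, so they lie in the cones [14, Chapter 2]. Thus
$$\rho(x,-F'(x))\ge1,\qquad \langle -F'(x),x\rangle=\nu.\tag{2.1}$$
The central path of $F$ consists of the strictly feasible pairs in which $s$ is a positive multiple of $-F'(x)$.

We shall need a version of (1.1) for two unrelated regular cones $P\subseteq E$ and $Q\subseteq E^*$. Let $M(P,Q)$ be the set of triples $(x,s,H)$ with
$$\|u\|_H^*\le\langle u,x\rangle\ \text{ for all }u\in Q,\qquad \|z\|_H\le\langle s,z\rangle\ \text{ for all }z\in P,\tag{2.2}$$
and let $N(P,Q)$ be the set of pairs $(x,s)$ that occur in such triples. These inequalities say that the unit balls about $x$ and $s$ lie in $Q^*$ and $P^*$. So $N(P,Q)$ is a nonempty subset of $\operatorname{int}Q^*\times\operatorname{int}P^*$, and it is stable under adding elements of $Q^*\times P^*$. For $\tau>0$, the map
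$$(x,s,H)\mapsto(\tau x,\ s/\tau,\ H/\tau^2)\tag{2.3}$$
preserves $M(P,Q)$.

**Lemma 2.1** *A sequence in $M(P,Q)$ along which $(x,s)$ is bounded has a subsequence converging in $M(P,Q)$. In particular, $N(P,Q)$ is closed.*

**Proof:** The cones $P$ and $Q$ span $E$ and $E^*$, so (2.2) bounds both $H$ and $H^{-1}$. The inequalities pass to the limit. □

Write $N:=N(K,K^*)$. Then the maximum in (1.1) is attained, $N=\{(x,s):\rho(x,s)\ge1\}$, and $\rho(\sigma x,\tau s)^2=\sigma\tau\rho(x,s)^2$ for $\sigma,\tau>0$.

Finally, we use John's multiplier rule [11, Theorem I]. Suppose that a $C^1$ function is minimized over an open set subject to a compactly indexed family of constraints $g_y\le0$, with $g_y$ and its gradient jointly continuous. Then at a minimizer some nontrivial nonnegative combination of the gradients of the objective and of finitely many active constraints vanishes.

## 3 Results

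We begin with concavity.

**Theorem 3.1** *The set $N(P,Q)$ is convex. In particular, $\rho$ is concave on $\operatorname{int}K\times\operatorname{int}K^*$.*

**Proof:** Take two triples $(x_1,s_1,H_1)$ and $(x_2,s_2,H_2)$ in $M(P,Q)$. Choose coordinates with $H_1=I$ and $H_2=\operatorname{Diag}(h_j)$, and let $H:=\operatorname{Diag}(\sqrt{h_j})$. By the Cauchy–Schwarz inequality, for $z\in P$,
$$\|z\|_H\le(\|z\|_{H_1}\|z\|_{H_2})^{1/2}\le\tfrac12\langle s_1+s_2,z\rangle .$$
The same argument for the inverses gives $\|u\|_H^*\le\frac12\langle u,x_1+x_2\rangle$ for $u\in Q$. So the closed set $N(P,Q)$ contains its midpoints, and is convex. A positive, positively homogeneous function $\rho$ with $\{\rho\ge1\}$ convex is concave. □

Next we show that large inscribed ellipsoids make a base round.

**Lemma 3.1** *For all $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$,*
$$\langle s,x\rangle\ge\big(1+d(K_s)\big)\,\rho(x,s)^2 .$$

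**Proof:** Scale $x$ so that $\rho(x,s)=1$, and choose coordinates in which $(x,s,I)\in M(K,K^*)$. Write $|\cdot|$ for the Euclidean norm, $\lambda:=\langle s,x\rangle$, and $a:=|s|$. By (2.2), $K_s$ lies in the unit ball. Hence $a\ge1$, and $K_s$ lies in a ball of radius $(1-a^{-2})^{1/2}$ within its hyperplane. Also $\lambda\ge a$, since $x-s/a\in K$.

For $|t|<1$, the points
$$\frac{x+ts/a+w}{\lambda+ta},\qquad w\perp s,\quad |w|\le(1-t^2)^{1/2},$$
form a ball in $K_s$ of radius $(1-t^2)^{1/2}/(\lambda+ta)$. As $K_s$ is bounded, letting $t\to-1$ shows that $\lambda>a$. The choice $t=-a/\lambda$ gives the radius $(\lambda^2-a^2)^{-1/2}$. Therefore
$$d(K_s)^2\le(1-a^{-2})(\lambda^2-a^2)=\lambda^2+1-a^2-\lambda^2/a^2\le(\lambda-1)^2.\qquad □$$

For the converse we do not try to reverse this inequality one base at a time. We use all the bases together to bound the support function of $N$,
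$$f(z,u):=\inf\{\langle u,x\rangle+\langle s,z\rangle:(x,s)\in N\}.$$

**Lemma 3.2** *Suppose that $d(K_s)\le\theta-1$ for every $s\in\operatorname{int}K^*$. Then*
$$f(z,u)\le2\big(\theta\langle u,z\rangle\big)^{1/2}\qquad\text{for all }z\in K,\ u\in K^*.\tag{3.1}$$

**Proof:** Let $P$ and $Q$ be regular cones with $P\setminus\{0\}\subseteq\operatorname{int}K$ and $Q\setminus\{0\}\subseteq\operatorname{int}K^*$. Define $\hat f$ like $f$, but using $N(P,Q)$. We first prove (3.1) for $\hat f$ on $P\times Q$.

*An extremal pair.* By (2.3), for nonzero $z\in P$ and $u\in Q$,
$$\frac{\hat f(z,u)^2}{4\langle u,z\rangle}=\inf_{(x,s)\in N(P,Q)}\frac{\langle u,x\rangle\langle s,z\rangle}{\langle u,z\rangle}.$$
This ratio is finite, upper semicontinuous, and unchanged when $z$ and $u$ are scaled separately. It is at least $1$ by (2.2). So it attains a maximum $\lambda\ge1$, at $(z,u)=(\bar x,\bar s)\in P\times Q$ say. We must show that $\lambda\le\theta$. Scale so that $\langle\bar s,\bar x\rangle=\lambda$, and hence $\hat f(\bar x,\bar s)=2\lambda$.

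The function $\hat f$ is superadditive and positively homogeneous. So for $(z,u)\in P\times Q$ and $t\downarrow0$,
$$2\lambda+t\hat f(z,u)\le2\big(\lambda\langle\bar s+tu,\bar x+tz\rangle\big)^{1/2}=2\lambda+t\big(\langle u,\bar x\rangle+\langle\bar s,z\rangle\big)+O(t^2).$$
Thus $\hat f(z,u)\le\langle u,\bar x\rangle+\langle\bar s,z\rangle$. This also holds outside $P\times Q$, where $\hat f=-\infty$. Since $N(P,Q)$ is closed and convex, the separation theorem gives $(\bar x,\bar s)\in N(P,Q)$.

Choose coordinates in which $(\bar x,\bar s,I)\in M(P,Q)$. This triple minimizes $\langle\bar s,x\rangle+\langle s,\bar x\rangle$ over $M(P,Q)$, because it gives the value $2\lambda=\hat f(\bar x,\bar s)$.

*The centers coincide.* Apply John's rule to this minimization, indexing the constraints (2.2) by the unit vectors of $P$ and $Q$. We get unit vectors $z_j\in P$ and $u_i\in Q$ with $\langle\bar s,z_j\rangle=\langle u_i,\bar x\rangle=1$, and multipliers $\mu,a_j,b_i\ge0$, not all zero, such that
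$$\sum_ja_jz_j=\mu\bar x,\qquad\sum_ib_iu_i=\mu\bar s,\qquad\sum_ja_jz_jz_j^T=\sum_ib_iu_iu_i^T=:G.$$
These equations come from varying $s$, $x$, and $H$ respectively. The first two give $\sum a_j=\sum b_i=\mu\lambda$. Hence $\mu>0$, and we take $\mu=1$.

Now $G\bar s=\sum a_jz_j=\bar x$ and $G\bar x=\sum b_iu_i=\bar s$. So $G(\bar x-\bar s)=-(\bar x-\bar s)$. As $G$ is positive semidefinite, $\bar x=\bar s$. Call this vector $e$, and note that $|e|^2=\lambda$.

*The corresponding base is far from a ball.* Write $z_j=e/\lambda+y_j$ and $u_i=e/\lambda+v_i$. The vectors $y_j$ and $v_i$ lie in $e^\perp$ and have length $\kappa:=(1-1/\lambda)^{1/2}$. They satisfy
$$\sum a_jy_j=\sum b_iv_i=0,\qquad \sum a_jy_jy_j^T=\sum b_iv_iv_i^T=:G_0,\qquad\operatorname{tr}G_0=\lambda-1 .$$
The body $C:=K_{\bar s}-e/\lambda\subseteq e^\perp$ contains each $y_j$. Since $u_i\in K^*$, we also have $\langle v_i,y\rangle\ge-1/\lambda$ for all $y\in C$.

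Suppose that $c+TB\subseteq C\subseteq c'+\delta TB$, where $B$ is the unit ball of $e^\perp$ and $T$ is symmetric and positive definite on $e^\perp$. The first inclusion gives $|Tv_i|\le1/\lambda+\langle v_i,c\rangle$, so
$$\operatorname{tr}(TG_0)=\sum b_i\langle v_i,Tv_i\rangle\le\kappa\sum b_i\big(1/\lambda+\langle v_i,c\rangle\big)=\kappa .$$
The second gives
$$\operatorname{tr}(T^{-1}G_0)=\sum a_j\langle y_j,T^{-1}(y_j-c')\rangle\le\lambda\kappa\delta .$$
By the Cauchy–Schwarz inequality,
$$(\lambda-1)^2=(\operatorname{tr}G_0)^2\le\operatorname{tr}(TG_0)\operatorname{tr}(T^{-1}G_0)\le\lambda\kappa^2\delta=(\lambda-1)\delta .$$
Therefore $\lambda\le1+d(K_{\bar s})\le\theta$, as required.

*Passing to the limit.* Fix $z\in\operatorname{int}K$ and $u\in\operatorname{int}K^*$. Choose increasing sequences of cones $P_k$ and $Q_k$ as above that exhaust $\operatorname{int}K$ and $\operatorname{int}K^*$, with $z\in\operatorname{int}P_1$ and $u\in\operatorname{int}Q_1$. There are triples $(x_k,s_k,H_k)\in M(P_k,Q_k)$ with
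$$\langle u,x_k\rangle+\langle s_k,z\rangle\le2(\theta\langle u,z\rangle)^{1/2}+1/k .$$
They all lie in $M(P_1,Q_1)$. The pairs $(x_k,s_k)\in Q_1^*\times P_1^*$ are bounded, by the choice of $z$ and $u$. Lemma 2.1 gives a limit point, which lies in every $M(P_k,Q_k)$ and hence in $M(K,K^*)$. This proves (3.1) at interior points. The boundary case follows by continuity of the right-hand side, since $f$ does not decrease when elements of $K\times K^*$ are added to its argument. □

We now bring in the linear constraints. Keep the hypothesis of Lemma 3.2, and let (1.2) be strictly feasible. We may assume that $x_0$ and $s_0$ are interior. On $(L+x_0)\times(L^\perp+s_0)$ the gap is the affine function
$$\langle s,x\rangle=\langle s_0,x\rangle+\langle s,x_0\rangle-\langle s_0,x_0\rangle.\tag{3.2}$$
It is not constant, since otherwise $x_0\in L$ and $s_0\in L^\perp$, whereas $\langle s_0,x_0\rangle>0$. For $\gamma>0$, let $\mathcal A_\gamma$ be the affine subspace on which it equals $\gamma$, and put $r:=(\gamma/\theta)^{1/2}$. We claim that $\mathcal A_\gamma$ meets $rN$.

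Suppose not. Every direction $(v,w)$ of $\mathcal A_\gamma$ satisfies $\langle s_0,v\rangle+\langle w,x_0\rangle=0$, so no nonzero one lies in $K\times K^*$. The two closed convex sets thus have no common direction of recession, and can be strongly separated [16, Corollary 11.4.1]. Hence there is $(z,u)$ such that $\langle u,x\rangle+\langle s,z\rangle$ has a constant value $c$ on $\mathcal A_\gamma$, with
$$c<rf(z,u).\tag{3.3}$$
This forces $(z,u)\in K\times K^*$. Constancy means that $z=tx_0+v$ and $u=ts_0+w$ for some $t\in\mathbb R$, $v\in L$, and $w\in L^\perp$. With $m:=t\langle s_0,x_0\rangle+\langle s_0,v\rangle+\langle w,x_0\rangle$, we compute
$$c=t\gamma+m,\qquad tm=\langle u,z\rangle\ge0,\qquad t\langle s_0,x_0\rangle+m=\langle u,x_0\rangle+\langle s_0,z\rangle\ge0 .$$
The last two relations imply $t,m\ge0$. By Lemma 3.2,
$$c\ge2(\gamma tm)^{1/2}=2r(\theta\langle u,z\rangle)^{1/2}\ge rf(z,u),$$
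which contradicts (3.3). This proves the claim, which is the implication (a) ⇒ (b) of our main result.

**Theorem 3.2** *For a regular cone $K$ and a number $\theta>0$, the following are equivalent.*

(a) *Every base of $K$ is within Banach–Mazur distance $\theta-1$ of a Euclidean ball.*

(b) *For every strictly feasible instance of (1.2) and every $\gamma>0$, there is a strictly feasible pair with $\langle s,x\rangle=\gamma\le\theta\rho(x,s)^2$.*

(c) *For every $s\in\operatorname{int}K^*$ there is $x\in\operatorname{int}K$ with $\langle s,x\rangle\le\theta\rho(x,s)^2$.*

(d) *For every $x\in\operatorname{int}K$ there is $s\in\operatorname{int}K^*$ with $\langle s,x\rangle\le\theta\rho(x,s)^2$.*

(e) *Every base of $K^*$ is within Banach–Mazur distance $\theta-1$ of a Euclidean ball.*

*Thus $\theta(K)$ is the least constant for which any one of them holds.*

**Proof:** We have just shown that (a) implies (b). Taking $L=E$ and $s_0=s$ shows that (b) implies (c), and Lemma 3.1 shows that (c) implies (a). Exchanging the two cones leaves (b) unchanged, and turns (a) and (c) into (e) and (d). □

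The equivalences make $\theta$ easy to work with. In the next statement all cones have dimension at least two.

**Proposition 3.1** *The constant $\theta$ has the following properties.*

(i) $\theta(K^*)=\theta(K)$.

(ii) $\theta(K_1\times K_2)=\theta(K_1)+\theta(K_2)$.

(iii) *$\theta(K\cap V)\le\theta(K)$ for every subspace $V$ meeting $\operatorname{int}K$.*

(iv) *$\theta(TK)\le\theta(K)$ for every surjective linear map $T$ with $K\cap\ker T=\{0\}$.*

(v) *$\theta(K)\le\nu$ if $K$ has a $\nu$-barrier.*

**Proof:** Part (i) is immediate, and (v) follows from (2.1) and (d).

For (ii), we check that the set $N$ of the product is the product of the sets $N$ of the factors. Operators satisfying (2.2) for the factors can be combined block-diagonally. Conversely, an operator for the product can be restricted to each factor, because the dual of the restricted norm at $u_1$ is at most $\|(u_1,0)\|_H^*$. By (c),
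$$\theta(K)=\sup_s\ \min\{\langle s,x\rangle:(x,s)\in N\},$$
and this expression is additive.

For (iii), take $x\in V\cap\operatorname{int}K$. By (d) there is $(x,s,H)\in M(K,K^*)$ with $\langle s,x\rangle\le\theta(K)$. Restricting $s$ and $H$ to $V$ verifies (d) for $K\cap V$.

Finally, $(TK)^*$ is isomorphic to $K^*\cap(\ker T)^\perp$, and $(\ker T)^\perp$ meets $\operatorname{int}K^*$. So (iv) follows from (i) and (iii). □

These are statements about convex bodies as well. For instance, (i) says that the supremum of the distances to the ball over all projective images is the same for a convex body and for its polar.

We next show that, for homogeneous cones, maximizing $\rho$ gives the usual central path. Self-duality is not needed. A homogeneous cone of rank $r$ has an $r$-barrier, and none with a smaller parameter (Güler and Tunçel [9]).

**Proposition 3.2** *Let $K$ be homogeneous of rank $r$, and let $F$ be an $r$-barrier. Then $\langle s,x\rangle\ge r\rho(x,s)^2$ for all interior pairs, with equality exactly when $s$ is a positive multiple of $-F'(x)$. Hence $\theta(K)=r$. For a strictly feasible instance of (1.2), the unique maximizer of $\rho$ at each gap $\gamma>0$ is the point of the central path of $F$ with that gap.*

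**Proof:** By Ishi [10], we may take $K$ to be the set of positive semidefinite members of a space of symmetric matrices with $r\times r$ blocks. The diagonal blocks are $\xi_kI$ with arbitrary $\xi_k\in\mathbb R$, and the blocks below the diagonal range independently over given subspaces. Let $e_k\in K$ be the identity in block $k$ and zero elsewhere, and let $e_k^*\in K^*$ be the functional $\xi_k$.

Using an automorphism and scaling $s$, we may assume that $x=\sum_ke_k$ and $\rho(x,s)=1$. Let $(x,s,H)\in M(K,K^*)$. Then $\|e_k^*\|_H^*\le\langle e_k^*,x\rangle=1$, so
$$1=\langle e_k^*,e_k\rangle\le\|e_k^*\|_H^*\|e_k\|_H\le\|e_k\|_H\le\langle s,e_k\rangle .$$
Summing over $k$ gives $\langle s,x\rangle\ge r$.

Suppose that $\langle s,x\rangle=r$. Then equality holds throughout, and $\langle s,e_k\rangle=1$. The functional $u:=s-e_k^*$ lies in the unit ball about $s$, hence in $K^*$, and it vanishes at $e_k$. Let $y$ be supported on the blocks $(k,l)$ and $(l,k)$, where $l\ne k$. For some $\beta>0$ and all $t>0$, we have $te_k\pm y+(\beta/t)e_l\in K$. Applying $u$ and letting $t\to\infty$ gives $\langle s,y\rangle=\langle u,y\rangle=0$. Hence $s=\sum_ke_k^*$.

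So for each $x$ there is at most one ray of points $s$ giving equality. By (2.1), the ray through $-F'(x)$ is one. The remaining assertions follow from Theorem 3.2. □

For other cones, $\theta$ can be far below every barrier parameter.

**Proposition 3.3** *Let $1<p<\infty$, let $m\ge1$, and let $K=\{(t,y)\in\mathbb R^{1+m}:t\ge\|y\|_p\}$. There is a constant $C_p$, depending only on $p$, such that*
$$1+m^{|1/2-1/p|}\le\theta(K)\le C_p\,m^{|1/2-1/p|}.$$

**Proof:** By Proposition 3.1(i), we may assume that $p\ge2$. The lower bound comes from the base $t=1$, which is the unit ball of $\ell_p^m$. For the upper bound we verify (c). Below, $C$ denotes various constants depending only on $p$.

After scaling, $s=(1,-(1-\delta)w)$, where $0<\delta\le1$, $w_i=\operatorname{sign}(a_i)|a_i|^{p-1}$, and $\|a\|_p=1$. Put
$$g(v):=\|a+v\|_p^p-1-p\langle w,v\rangle,\qquad q(v):=\sum_i|a_i|^{p-2}v_i^2 .$$
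We use the estimate
$$C^{-1}\big(q(v)+\|v\|_p^p\big)\le g(v)\le C\big(q(v)+\|v\|_p^p\big),\tag{3.4}$$
which is familiar from $\ell_p$ regression [2]. It holds coordinate by coordinate. The case $a_i=0$ is trivial. Otherwise homogeneity reduces it to $a_i=1$, where the ratio of the two expressions is positive and continuous for $v_i\neq0$, with positive finite limits at $0$ and $\pm\infty$.

To $z=(t,y)$ associate $v:=y-ta$ and $h:=t-\langle w,y\rangle=-\langle w,v\rangle$. Then $\langle s,z\rangle=\delta t+(1-\delta)h$. For $t>0$, we have $z\in K$ exactly when the convex function
$$\Phi(z):=t\,g(v/t)-ph$$
is nonpositive. Define $H$ by
$$\|z\|_H^2:=t^2+h^2/\delta^2+q(v)/\delta+\|v\|_2^2/\delta^{2/p}.$$

Suppose that $z\in K$ and $\langle s,z\rangle=\delta$. Since $0\le h\le2t$, we get $0<t\le1$ and $h\le2\delta$. Then $g(v)\le t\,g(v/t)\le2p\delta$. By (3.4) and the inequality $\|v\|_2\le m^{1/2-1/p}\|v\|_p$, we have $\|z\|_H\le Cm^{1/2-1/p}$. Therefore
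$$\alpha_s(H)\ge\delta/(Cm^{1/2-1/p}).$$

Now take $x:=(1,(1-\delta)a)$, for which $t=1$, $v=-\delta a$, and $h=\delta$. Then $\langle s,x\rangle\le2\delta$ and $\Phi(x)=(1-\delta)^p-1\le-\delta$. If $\|z\|_H\le1/2$, then the point $x+z$ has $1/2\le t\le3/2$, $h>0$, and $q(v)+\|v\|_p^p\le C\delta$. Here we used $\|\cdot\|_p\le\|\cdot\|_2$. By (3.4), $\Phi(x+z)\le C\delta$. Convexity then gives $\Phi(x+z/(1+C))\le0$, so $\alpha_x(H)\ge1/(2+2C)$.

Combining these bounds yields $\langle s,x\rangle\le C_pm^{1/2-1/p}\rho(x,s)^2$. □

Bubeck, Cohen, Lee, and Li [5, Theorem 5] show that, for fixed $p>2$, every self-concordant barrier for the unit ball of $\ell_p^m$ has parameter at least $m^{1/p}$ divided by a power of $\log m$. A $\nu$-barrier for the cone restricts to such a barrier. So for fixed $2<p<3$ and $m\to\infty$, we have $\theta(K)=o(\sqrt\nu)$, however the barriers are chosen.

## 4 Discussion

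A central path is useful because it can be followed. We now show that the pairs of Theorem 3.2 can be followed too. We count the operations that involve the linear constraints, and treat (1.1) and projection onto the convex set $N$ as subroutines, since they depend only on the cone. Running an accelerated gradient method in a temporarily fixed metric is an idea used for $\ell_p$ regression in [5]. Xiong and Freund [18] similarly rescale by a barrier Hessian before applying a first-order method. Here the metric comes from (1.1).

Let $\theta\ge\theta(K)$. Let $\pi=(x,s)$ be strictly feasible, with gap $\gamma$ and radius $\rho:=\rho(x,s)$, and put $\omega:=\gamma/\rho^2$. Take $H$ with $\alpha_x(H)=\alpha_s(H)=\rho$, and give $E\times E^*$ the Euclidean norm
$$\|(v,u)\|:=\big(\|v\|_H^2+(\|u\|_H^*)^2\big)^{1/2}.$$
Set $\mathcal A:=\mathcal A_{\gamma/4}$ and $\mathcal C:=(\gamma/(4\theta))^{1/2}N$. By Theorem 3.2, these sets have a common point $\pi'=(x',s')$. Using (2.2) and $\langle s-s',x-x'\rangle=0$, we obtain
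$$\|\pi'\|\le\frac{\langle s,x'\rangle+\langle s',x\rangle}{\rho}=\frac{5\gamma}{4\rho}=\frac54\,\omega\rho .$$

Apply the accelerated projected gradient method of Beck and Teboulle, started at the origin, to minimize $\frac12\operatorname{dist}(\cdot,\mathcal A)^2$ over $\mathcal C$. The gradient is 1-Lipschitz, and each iteration makes one projection onto $\mathcal A$ and one onto $\mathcal C$. By [3, Theorem 4.4], the $k$th iterate $\zeta\in\mathcal C$ satisfies
$$\operatorname{dist}(\zeta,\mathcal A)\le\frac{2\|\pi'\|}{k+1}.$$
For $k=\lceil5\omega\rceil$ this is at most $\rho/2$. Let $\zeta'$ be the projection of $\zeta$ onto $\mathcal A$, and define
$$\pi^+:=\tfrac13\pi+\tfrac23\zeta'=\tfrac23\zeta+\tfrac13\big(\pi+2(\zeta'-\zeta)\big).$$
The first expression shows that $\pi^+$ satisfies the linear constraints and, by (3.2), has gap $\gamma/2$. In the second, $\pi+2(\zeta'-\zeta)$ lies in $K\times K^*$, since $\|2(\zeta'-\zeta)\|\le\rho$. Hence $\pi^+\in\frac23\mathcal C$, so $\pi^+$ is interior and $\rho(\pi^+)^2\ge\gamma/(9\theta)$. Its ratio of gap to $\rho^2$ is thus at most $9\theta/2$.

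If $L$ is the kernel of a surjective operator $A$, then projecting onto $L+x_0$ and $L^\perp+s_0$ takes two solves with the same operator $AH^{-1}A^*$. The additional equation defining $\mathcal A$ is met by a correction along one fixed direction, which is computed once. Repeating the step from $\pi$ to $\pi^+$ proves the following.

**Theorem 4.1** *Suppose that we are given a number $\theta\ge\theta(K)$, exact subroutines for (1.1) and for projection onto $N$ in the norms above, and a strictly feasible pair for (1.2) with gap $\gamma$ and $\gamma/\rho^2=\omega$. For $0<\varepsilon<\gamma$, put $\ell:=\lceil\log_2(\gamma/\varepsilon)\rceil$. Then a strictly feasible pair with gap at most $\varepsilon$ can be found using $\ell$ solutions of (1.1), $\ell$ factorizations of operators $AH^{-1}A^*$, and $O(\omega+\theta\ell)$ solves with these operators and projections onto $N$.* □

This is not a bound on arithmetic complexity, since the subroutines may be expensive for a general cone. For $p$-norm cones it reproduces the exponent $|1/2-1/p|$ of [5], now as a case of a statement about all cones. Better exponents are known for $\ell_p$ regression when the matrix may change at every solve [2]. For the orthant, the theorem uses one factorization and $O(n)$ solves per halving of the gap, against $O(\sqrt n)$ of each for a short-step method.

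We do not know whether the linear dependence on $\theta$ can be improved for general cones. Nor do we know whether the pairs in Theorem 3.2(d) can always be chosen as $(x,-F'(x))$ for a single convex, logarithmically homogeneous function $F$. Propositions 3.2 and 3.3 show that they can for homogeneous cones, and that for some other cones no $\nu$-barrier with $\nu$ comparable to $\theta(K)$ exists to supply them.
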